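# Estimating Well-Conditioned Log-Sobolev Densities in L^1: Monitoring Markov Samplers with Subexponentially Many Draws

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diagnostic that compares a kernel estimator with the target density in $L^1$ needs exponentially many draws in the dimension $d$. We show that the standard conditions for fast convergence of Langevin samplers make this cost avoidable. We consider densities with a Lipschitz log-gradient and a logarithmic Sobolev inequality, with a fixed bound on the condition number, a known scale, and mean in a known ball. No convexity is assumed. First, for large $d$, the minimax $L^1$ risk from $n$ independent draws is of exact order $\min\{1,\sqrt d\log d/\log n\}$, as long as $\log n$ is at most a fixed power of $d$ less than one. A small fixed error therefore costs $\exp(\Theta(\sqrt d\log d))$ draws. Second, this many draws per mode suffice to estimate the $L^1$ error of a Markov sampler that mixes within modes of this kind, whether or not it moves between them. Third, no diagnostic based on the draws and the target can improve the order of the exponent, even for a normal target. The results count draws; the estimator is not computationally efficient.

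KEY WORDS: Curse of dimensionality; Diagnostic; Gibbs sampler; Metric entropy; Minimax risk.

## 1 INTRODUCTION

The output of a Markov chain Monte Carlo sampler is useful when its law is close to the target. The $L^1$ distance is a natural measure of closeness, since it bounds the error of every probability at once. The most widely used diagnostics follow scalar summaries instead (Gelman and Rubin 1992). Brooks, Dellaportas, and Roberts (1997) approach the $L^1$ distance through the transition kernel. On finite spaces, Hsu et al. (2019) obtain confidence intervals for the mixing time from a run long enough to visit every state.

Yu (1995) proposed to estimate the sampled density by a kernel estimator and to integrate its distance from the target. With two derivatives of the density and geometric convergence of the sampler, the kernel estimator has error of order $n^{-2/(d+4)}$. Yu identified high dimension as the main obstacle to the method and suggested dimension reduction as a possible remedy.

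In that analysis, rapid convergence serves to control the dependence between draws. Our starting point is that it also restricts the density. We show that the smooth densities on which the Langevin diffusion converges quickly form a much smaller class than the smooth densities in general. For a fixed condition number, they can be estimated to a small fixed $L^1$ error from $\exp(C\sqrt d\log d)$ draws, and this exponent has the right order. Nonnegative radial kernel estimators need $e^{cd}$ draws on the same class. If the convergence assumption is dropped, every estimator does. Yu's diagnostic can thus be carried out in the full dimension with subexponentially many draws, provided that the sampler mixes within such modes and the kernel estimator is replaced.

The closest results on density estimation point the other way. For sub-Gaussian laws with Lipschitz log-gradient, Wibisono, Wu, and Yang (2024) find the rate $n^{-2/(d+4)}$ for estimating that gradient in squared error. Kur, Dagan, and Rakhlin (2019) show that log-concave densities require exponentially many draws. Koehler, Heckett, and Risteski (2023) relate the log-Sobolev constant to the efficiency of score matching, for models whose complexity is bounded in advance. Subexponential bounds are known for learning *functions*: convex sets under the normal law (Klivans, O'Donnell, and Servedio 2008), and Lipschitz functions under suitable log-concave laws (Bizeul and Klartag 2025; see also [24]). Those bounds rest on approximation by polynomials. We know of no earlier subexponential bound for estimating the densities considered here.

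Our proof uses the slow eigenfunctions of a two-component Gibbs sampler in place of polynomials. There are few of them, but they depend on the unknown density. We remove this circularity by successive refinement. The eigenfunctions of a rough approximation are used to describe the map that carries it to a better one.

Section 2 states the minimax theory, and Section 3 applies it to Markov samplers. Section 4 gives examples, including the two exponential lower bounds mentioned above. Section 5 discusses limitations. The proofs are in the appendix.

## 2 THE SMALLEST ATTAINABLE L^1 ERROR

Write $\|\cdot\|$ for the $L^1$ norm of a function or the total variation norm of a measure. Let $\gamma$ be the standard normal law, $\phi_u$ the density of $N(0,uI)$, and $\nu_u=\nu*\phi_u$. A probability measure $\nu$ satisfies the logarithmic Sobolev inequality $LS(K)$ if

$$\int f^2\log f^2\,d\nu\le 2K\int|\nabla f|^2d\nu\quad\text{for all smooth $f$ with }\int f^2d\nu=1 .$$

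We impose two conditions on a density $\mu=e^{-V}$ on $R^d$.

**Assumption S** The gradient $\nabla V$ is 1-Lipschitz.

**Assumption LS** The density $\mu$ satisfies $LS(\kappa)$.

Assumption LS is a geometric convergence condition. It says that the Langevin diffusion for $\mu$ reduces Kullback–Leibler divergence by the factor $e^{-2t/\kappa}$ in time $t$. If $\nabla V$ is $L$-Lipschitz and $LS(K)$ holds, a change of scale gives both assumptions with the condition number $\kappa=LK$. Let $\mathcal P_\kappa$ be the class of densities that satisfy S and LS and whose mean has norm at most $e^d$.

Throughout, $\kappa>1$ and $b\in(0,1/2)$ are fixed, and $d$ is larger than a threshold depending on them. The positive constants $c,C$ depend only on $\kappa$ and $b$, while $c_0,C_0$ are absolute. All four may change from line to line.

Let $X\sim\nu$ and $Y=X+\sqrt u\,Z$, with $Z$ standard normal and independent of $X$. Define

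$$A:L^2(\nu)\to L^2(\nu_u),\qquad Af(y)=E[f(X)\mid Y=y].$$

Then $Q=A^*A$ is the transition operator of the Gibbs sampler that alternates between $X$ and $Y$, also called the proximal sampler (Lee, Shen, and Tian 2021). Let $N(\sigma)$ be the number of singular values of $A$ that are at least $\sigma$.

**Lemma 1** Let $\nu$ have a positive density on $R^D$, $D\ge2$, and satisfy $LS(K)$. For $0<u\le K$, the operator $A$ is compact, and for $0<\sigma\le1/2$,

$$N(\sigma)\le\exp\{C_0\,(K/u)\log D\,\log(1/\sigma)\}.$$

**Theorem 2 (Size of the Class)** For $d^{-b}\le\epsilon\le1$, the class $\mathcal P_\kappa$ has an $\epsilon$-net in $L^1$ whose cardinality $M$ satisfies

$$\log M\le\exp\{C\epsilon^{-1}\sqrt d\log d\}.$$

We turn a net $f_1,\dots,f_M$ into an estimator by the minimum distance rule (Yatracos 1985; Devroye and Lugosi 2001). Put $A_{ij}=\{f_i>f_j\}$. Given draws $Y_1,\dots,Y_n$, let $\hat\mu_n$ be an $f_l$ that minimizes

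$$\max_{i,j}\Big|\int_{A_{ij}}f_l-\frac1n\#\{m:Y_m\in A_{ij}\}\Big|. \tag{1}$$

The matching lower bound holds for the easier task of estimating the distance to one known density.

**Theorem 3 (Lower Bound for the Estimated L^1 Error)** There is a normal density $\pi\in\mathcal P_\kappa$ with the following property. If $d^{-b}\le\epsilon\le1/10$ and $n\le\exp\{c\epsilon^{-1}\sqrt d\log d\}$, then for every statistic $\hat I$ of $n$ independent draws there is a log-concave $\mu\in\mathcal P_\kappa$ such that

$$E_\mu\big|\hat I-\|\mu-\pi\|\big|>\epsilon .$$

Together, Theorems 2 and 3 give the main result.

**Theorem 4 (Minimax L^1 Risk)** For $n$ independent draws with $2\le n\le\exp(d^{1/2+b})$,

$$c\min\Big\{1,\frac{\sqrt d\log d}{\log n}\Big\}\le\inf_{\hat\mu}\sup_{\mu\in\mathcal P_\kappa}E_\mu\|\hat\mu-\mu\|\le C\min\Big\{1,\frac{\sqrt d\log d}{\log n}\Big\}.$$

**Remarks:** (i) The lower bound uses only strongly log-concave densities. Adding convexity to S and LS therefore changes at most the constants.

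(ii) Under Assumption S, normal noise of variance $u=\epsilon/\sqrt d$ changes the density by $O(\epsilon)$ in $L^1$. Under LS, the Gibbs sampler with this step converges from a typical start in $O(u^{-1}\log d)$ iterations. That iteration count is the exponent in Theorem 2.

## 3 USING THE ESTIMATOR TO MONITOR MARKOV SAMPLERS

Let $X_0,X_1,\dots$ be the output of a sampler aimed at $\pi=\theta g$, where $g$ is known. We keep every $a$th draw, $Y_i=X_{ia}$. Let $P_i$ be the conditional law of $Y_i$ given $Y_0,\dots,Y_{i-1}$, and define

$$\bar\mu_n=\frac1n\sum_{i=1}^nP_i,\qquad I_n=\|\bar\mu_n-\pi\| .$$

The random measure $\bar\mu_n$ is the law from which this particular run has sampled. For any fixed set $B$, the frequency of $B$ differs from $\bar\mu_n(B)$ by a martingale average of variance at most $1/(4n)$. Hence $I_n/2$ bounds the remaining error of every probability computed from the run.

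**Assumption LM (Local Mixing)** There are $\mu^{(1)},\dots,\mu^{(k)}\in\mathcal P_\kappa$, with convex hull $\mathcal H$, such that

$$\frac1n\sum_{i=1}^nE\inf_{\mu\in\mathcal H}\|P_i-\mu\|\le\delta .$$

The modes $\mu^{(j)}$ are unknown and need not be related to $\pi$, so the sampler may be inexact or wrongly coded. The run need not be stationary, and it need never move between modes.

Take an $\epsilon/12$-net of $\mathcal P_\kappa$ and an $\epsilon/12$-net in $\ell^1$ of the vectors of $k$ mixture weights. Let $\hat\mu_n$ be the estimator (1) over the resulting mixtures. The estimated $L^1$ error is

$$\hat I_n=\int|\hat\mu_n(x)-\theta g(x)|\,dx,\qquad\theta^{-1}=\int g(x)\,dx .$$

As in Yu's method, numerical integration is required, but it uses no further draws.

**Theorem 5 (Accuracy of the Estimated L^1 Error)** Suppose that Assumption LM holds, $d^{-b}\le\epsilon\le1$, and $n\ge k\exp\{C\epsilon^{-1}\sqrt d\log d\}$. Then, for every target density $\pi$,

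$$E|\hat I_n-I_n|\le E\|\hat\mu_n-\bar\mu_n\|\le\epsilon+3\delta .$$

**Remarks:** (i) Independent draws from a member of $\mathcal P_\kappa$ satisfy LM with $k=1$ and $\delta=0$. By Theorem 3, the exponent has the best possible order for $\epsilon\le1/10$.

(ii) Suppose that $\pi$ is a mixture of $k$ members of $\mathcal P_\kappa$, and that the run is stationary and geometrically ergodic in Yu's sense, with rate $\rho$ and integrable prefactor $M(x)$. Then LM holds with $\delta=2\rho^aE_\pi M$, and $E\|\hat\mu_n-\pi\|\le\epsilon+4\delta$.

(iii) If two runs satisfy the conditions of Theorem 5, the distance between their estimators estimates the distance between their sampled laws, with mean error at most $2\epsilon+6\delta$. This comparison needs neither $g$ nor a one-dimensional summary.

## 4 EXAMPLES: NORMAL AND MULTIMODAL DENSITIES

**The normal density**

Kernel estimators do not attain the rate in Theorem 4, even at the simplest member of the class.

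**Proposition 6** Let each of $Y_1,\dots,Y_n$ have law $\gamma$. Let $\tilde\mu=n^{-1}\sum_ih(\cdot-Y_i)$, where $h$ is a radial probability density that may depend on the data. Then $E\|\tilde\mu-\gamma\|\ge2-10ne^{-c_0d}$.

**Many separated wells**

Smoothness alone does not give a subexponential bound.

**Proposition 7** Over the densities that satisfy Assumption S and $E|X|^2\le C_0d$, for a suitable $C_0$, the minimax $L^1$ risk from $n\le2^{d-2}$ independent draws is at least $1/3$.

Multimodality itself is not the difficulty. A mixture of two normal densities on the line with equal variances has bounded $V''$ and satisfies a log-Sobolev inequality (Zimmermann 2013). After centering and rescaling, its $d$-fold product and all rotations of that product belong to one class $\mathcal P_\kappa$, with $\kappa$ independent of $d$. Such a product can have $2^d$ local maxima.

**A sticky sampler**

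Let $\pi=p\mu^{(1)}+(1-p)\mu^{(2)}$ with both components in $\mathcal P_\kappa$. The target itself may have an enormous log-Sobolev constant. Suppose that LM holds with these two modes. Then $\bar\mu_n$ is within mean distance $\delta$ of a mixture with random weights $q,1-q$. For $n$ as in Theorem 5,

$$E\Big|\hat I_n-|q-p|\,\|\mu^{(1)}-\mu^{(2)}\|\Big|\le\epsilon+4\delta .$$

For well-separated modes, the diagnostic therefore estimates $2|q-p|$. This is a finite-sample counterpart, in high dimension, of Yu's approximate power calculation.

## 5 CONCLUDING REMARKS

For smooth, well-conditioned log-Sobolev modes, the cost of an $L^1$ diagnostic is subexponential but not polynomial. By Theorem 3, a diagnostic of polynomial cost must use more information than the draws and the target, for example the transition kernel.

Our results have three limitations. The estimator searches a very large net. Assumption LM is not tested by the diagnostic. Finally, the constant $C$ produced by the proof grows at least exponentially in $\kappa$, and we do not know whether polynomial growth is possible. We also do not know whether LS can be weakened to a spectral gap, which is the analogue of the condition $G_2$ used by Yu.

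## APPENDIX: PROOFS

Write $T\#\nu$ for the image of $\nu$ under $T$, $W_2$ for the quadratic Wasserstein distance, $KL$ for Kullback–Leibler divergence, and $KL_2(\rho|\nu)=\log\int(d\rho/d\nu)^2d\nu$. Say that $\rho$ is *$(R,\eta)$-close* to $\omega$ if they have a coupling with $P(|X-X'|>R)\le\eta$. We use the following known facts.

**(F1)** If $\nu$ satisfies $LS(K)$, its covariance is at most $KI$, every 1-Lipschitz $f$ has $\nu(f-\int fd\nu\ge x)\le e^{-x^2/2K}$ for $x\ge0$, and $W_2^2(\rho,\nu)\le2K\,KL(\rho|\nu)$. Products preserve $LS(K)$. An $\ell$-Lipschitz image of $\nu$ satisfies $LS(\ell^2K)$, and $\nu_u$ satisfies $LS(K+u)$. If $V-|x|^2/2K$ is convex, the density $e^{-V}$ satisfies $LS(K)$. See Otto and Villani (2000) and Bakry, Gentil, and Ledoux (2014).

**(F2)** If $\nu$ has a positive density and satisfies $LS(K)$, then

$$KL(\rho_u|\nu_u)\le\frac{KL(\rho|\nu)}{1+u/K},\qquad KL_2(\rho_u|\nu_u)\le\frac{KL_2(\rho|\nu)}{\sqrt{1+u/K}} .$$

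See Vempala and Wibisono (2019), and the forward step in the proof of Theorem 3 of Chen, Chewi, Salim, and Wibisono (2022).

**(F3)** If $\rho(B)\le\omega\{x:\mathrm{dist}(x,B)\le R\}+\eta$ for every closed $B$, then $\rho$ is $(R,\eta)$-close to $\omega$ (Strassen 1965).

We also use that a ball of radius $B$ in an $m$-dimensional normed space is covered by $(1+2B/w)^m$ balls of radius $w$.

**Proof of Lemma 1:** We count eigenvalues through the trace of a power, as Arora, Barak, and Steurer (2015) do for graphs. The conditional law of $X$ given $Y=y$ has density $k_y(x)=\phi_u(y-x)/\nu_u(y)$ with respect to $\nu$. Hence

$$1\le\|k_y\|_{L^2(\nu)}^2\le\sup_xk_y(x)=\phi_u(0)/\nu_u(y).$$

If $h$ is a probability density with respect to $\nu$, so is $Qh$, and $(h\nu)_u=(Ah)\nu_u$. Since $A^*$ is a contraction, (F2) gives

$$\log\|Qh\|^2_{L^2(\nu)}\le(1+u/K)^{-1/2}\log\|h\|^2_{L^2(\nu)} .$$

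Let $m$ be the least integer with $(1+u/K)^{m/2}\ge D+1$, so that $m\le C_0(K/u)\log D$. The operator $AQ^m$ has kernel $Q^mk_y(x)$, and its squared Hilbert–Schmidt norm is

$$\mathrm{tr}\,Q^{2m+1}=\int\|Q^mk_y\|^2_{L^2(\nu)}\,\nu_u(y)dy\le\phi_u(0)^{1/(D+1)}\int\nu_u^{D/(D+1)} .$$

Put $w(y)=1+|y-EX|^2/u$. By Hölder's inequality, the right side is at most

$$\Big(\int w\,\nu_u\Big)^{D/(D+1)}\Big(\phi_u(0)\int w^{-D}\Big)^{1/(D+1)} .$$

Here $\int w\,\nu_u\le3DK/u$ by (F1), and $\phi_u(0)\int w^{-D}=2^{-D/2}\Gamma(D/2)/\Gamma(D)\le1$. Thus $Q$ and $A$ are compact, and $N(\sigma)\sigma^{4m+2}\le3DK/u$. $\square$

Theorem 2 requires three more lemmas. The map in the first is the heat flow map of Kim and Milman (2012); see also Mikulincer and Shenfeld (2023).

**Lemma 8** Let $\mu\in\mathcal P_\kappa$ and $0\le u<s\le1/2$. Then $\|\mu-\mu_s\|\le2s\sqrt d$. Moreover, there is a map $T=T^\mu_{s,u}$ such that $T\#\mu_s=\mu_u$ and $T-\mathrm{id}$ is $2s$-Lipschitz.

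*Proof.* The function $V_s=-\log\mu_s$ is smooth, and

$$\nabla^2V_s(y)=s^{-1}I-s^{-2}\mathrm{Cov}(X\mid X+\sqrt sZ=y).$$

The conditional potential has Hessian between $(s^{-1}-1)I$ and $(s^{-1}+1)I$. The Cramér–Rao and Brascamp–Lieb inequalities place the conditional covariance between $sI/(1+s)$ and $sI/(1-s)$. Hence $\nabla^2V_s$ has operator norm at most 2.

Integrating by parts under $\mu_s$ gives $E|\nabla V_s|^2=E\Delta V_s\le2d$ and

$$E(\Delta V_s-|\nabla V_s|^2)^2=E\,\mathrm{tr}\big[(\nabla^2V_s)^2\big]+E\langle\nabla^2V_s\nabla V_s,\nabla V_s\rangle\le8d .$$

The bounded Hessian and the tails in (F1) justify the cutoff in these identities. Thus $\|\partial_s\mu_s\|=\frac12\|\Delta\mu_s\|\le\sqrt{2d}$, which proves the first claim.

The heat equation reads $\partial_s\mu_s+\mathrm{div}(\mu_s\nabla V_s/2)=0$, with a 1-Lipschitz velocity field. For $u>0$, let $T$ be its flow from time $s$ back to time $u$. By Gronwall's inequality, $T-\mathrm{id}$ has Lipschitz constant at most $e^s-1\le2s$. These maps are bounded in $L^2(\mu_s)$, so the Arzelà–Ascoli theorem supplies a limit for $u=0$. $\square$

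**Lemma 9** Let $\nu,K,u$ be as in Lemma 1, and put $w=\ell\sqrt{uD}$. The $\ell$-Lipschitz maps $R^D\to R^d$ of $L^2(\nu)$ norm at most $B$ can be split into at most $(1+B/w)^{dN(1/2)}$ classes of $L^2(\nu)$ diameter at most $8w$.

*Proof.* Let $\Pi$ be the spectral projection of $Q$ for $[1/4,1]$, applied to each coordinate. Then

$$\tfrac34\|f-\Pi f\|_{L^2(\nu)}^2\le\langle f,(I-Q)f\rangle=E\big|f(X)-E[f(X)|Y]\big|^2\le E|f(X)-f(Y)|^2\le w^2 .$$

So $f$ is within $2w$ of $\Pi f$. The latter lies in a ball of radius $B$ and dimension $dN(1/2)$, which we cover by balls of radius $2w$. $\square$

**Lemma 10** Let $\omega$ satisfy $LS(K)$ on $R^d$, and let $0<u\le K$. The laws $\rho$ that are $(R,\eta)$-close to $\omega$ can be split into $M$ classes, within each of which $\|\rho_{2u}-\rho'_{2u}\|\le8\eta$, where

$$\log M\le\exp\Big\{C_0\frac Ku\log d\,\Big[1+\frac{R^2}u+\log_+\frac R{\eta\sqrt u}\Big]\Big\}.$$

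*Proof.* In the coupling, replace $X$ by $X'$ when $|X-X'|>R$. The new law $\tilde\rho$ has $\|\tilde\rho-\rho\|\le2\eta$. Put $h=\tilde\rho_u/\omega_u-1$. By joint convexity of the $\chi^2$ divergence,

$$\|h\|^2_{L^2(\omega_u)}\le\chi^2:=e^{R^2/u}-1\le(R^2/u)e^{R^2/u}.$$

Apply Lemma 1 to $\omega_u$, which satisfies $LS(2K)$, with $\sigma=\min(1/2,\eta/\chi)$. We have $\tilde\rho_{2u}/\omega_{2u}=1+Ah$.

The part of $h$ belonging to singular values below $\sigma$ contributes at most $\sigma\chi\le\eta$ to the norm of $Ah$. The other part lies in one of $(1+2/\sigma)^{N(\sigma)}$ balls of radius $\sigma\chi$. Thus $Ah$ is within $2\eta$ of one of this many points in $L^2(\omega_{2u})$, and hence in $L^1(\omega_{2u})$. Consequently $\rho_{2u}$ is within $4\eta$ of one of this many functions in $L^1$. Finally, $\log(1/\sigma)$ is at most the bracket in the statement. $\square$

**Proof of Theorem 2:** It suffices to split $\mathcal P_\kappa$ into cells of $L^1$ diameter at most $20\epsilon$. The constant factor in $\epsilon$ is then absorbed by increasing $b$ slightly.

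Let $t$ be the largest power of $1/2$ not exceeding $\epsilon/\sqrt d$. Put

$$r=\sqrt{td},\qquad\eta_s=\epsilon(t/s)^2\quad(s=t,2t,\dots,1/2).$$

Since $\epsilon\ge d^{-b}$ and $b<1/2$,

$$\log(1/\eta_s)\le C\log d\le Cr^2,\qquad r^2\le\epsilon^2/t. \tag{2}$$

Call a partition *small* if the logarithm of its number of cells is at most $\exp(Ct^{-1}\log d)$. We perform at most $Cd$ rounds, each of which gives every current cell a small partition, with one constant $C$ for all rounds. The final partition is then small, as required.

*Step 1: cells of $W_2$ diameter at most $r$.* The whole class has $W_2$ diameter at most $Ce^d$. Consider a cell of diameter at most $\Delta$, where $r\le\Delta\le Ce^d$, and fix a member $\nu$. For each $\mu$ in the cell, run the chain

$$\xi_0\sim\nu,\qquad\xi_i=T^\mu_{1/2,0}(\xi_{i-1}+Z_i/\sqrt2),$$

with independent standard normal $Z_i$. Let $\rho^i$ be the law of $\xi_i$. By data processing and joint convexity,

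$$KL(\rho^1|\mu)\le KL(\nu_{1/2}|\mu_{1/2})\le W_2^2(\nu,\mu)\le\Delta^2 .$$

By (F2), each further step divides the divergence by at least $1+1/(2\kappa)$. By (F1), there is $j$ depending only on $\kappa$ with $W_2(\rho^j,\mu)\le\Delta/8$.

Write $\xi_j=F_\mu(\xi_0,Z_1,\dots,Z_j)$. The input law $\nu\otimes\gamma^{\otimes j}$ satisfies $LS(\kappa)$ in dimension $(j+1)d$, and it is the same for every $\mu$ in the cell. Each $F_\mu$ is $C$-Lipschitz and has $L^2$ norm at most $Ce^d$. Lemma 9 with $u=ct$ gives a small partition on whose classes the maps $F_\mu$ differ by at most $r/4$ in $L^2$. Two members of one class satisfy

$$W_2(\mu,\mu')\le\Delta/8+r/4+\Delta/8\le\Delta/2 .$$

After at most $Cd$ rounds, all cells have $W_2$ diameter at most $r$.

*Step 2: closeness in $L^1$ at noise level $1/2$.* Fix $\nu$ in such a cell. Put $\eta=\eta_{1/2}$ and $z=\sqrt{2\kappa\log(1/\eta)}$.

Let $\mu$ be in the cell, and let $B$ be closed with $\mu(B)>\eta$. Apply (F1) to $f=\mathrm{dist}(\cdot,B)$. First, $\int fd\mu\le z$. Hence $\int fd\nu\le z+r$, and so $\nu(f>r+2z)\le\eta$. By (F3), $\mu$ is $(R,\eta)$-close to $\nu$ with $R=r+2z\le Cr$.

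Apply Lemma 10 with $u=1/4$. By (2), its bracket is at most $Cr^2\le C/t$, so the partition is small. Within the new cells,

$$\|\mu_{1/2}-\mu'_{1/2}\|\le e_{1/2}:=8\eta_{1/2}.$$

*Step 3: halving the noise level.* Let $t\le s\le1/4$, and suppose that $\|\mu_{2s}-\mu'_{2s}\|\le e_{2s}$ throughout a cell. Fix a member $\nu$. For each $\mu$ in the cell, put

$$T_\mu=T^\mu_{2s,s/2},\qquad\rho^\mu=T_\mu\#\nu_{2s}.$$

Since $T_\mu\#\mu_{2s}=\mu_{s/2}$, and images and convolutions contract total variation,

$$\|\rho^\mu*\phi_{s/2}-\mu_s\|\le e_{2s}. \tag{3}$$

The maps $T_\mu-\mathrm{id}$ are $4s$-Lipschitz. Their $L^2(\nu_{2s})$ norms are at most $Ce^d$, because this holds in $L^2(\mu_{2s})$ and $W_2(\mu_{2s},\nu_{2s})\le r$. Lemma 9 with $u=t$ gives a small partition on whose classes the maps $T_\mu$ differ by at most $32sr$ in $L^2(\nu_{2s})$.

Fix $\mu^*$ in one class and let $\omega=\rho^{\mu^*}$. By (F1), $\omega$ satisfies $LS(8\kappa)$. For $\mu$ in the same class, the function $|T_\mu-T_{\mu^*}|$ is $8s$-Lipschitz and has $\nu_{2s}$-mean at most $32sr$. By (F1) and (2), it exceeds $R=Csr$ with probability at most $\eta_s$. Thus $\rho^\mu$ is $(R,\eta_s)$-close to $\omega$.

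Apply Lemma 10 with $u=s/4$. By (2),

$$R^2/u\le C\epsilon^2s/t,\qquad R/(\eta_s\sqrt u)\le C(s/t)^{5/2}.$$

The bracket is at most $Cs/t$, while $K/u\le C/s$. The partition is therefore small, uniformly in $s$. By (3), the new cells satisfy

$$\|\mu_s-\mu'_s\|\le e_s:=2e_{2s}+8\eta_s .$$

Iterating down to $s=t$ gives

$$e_t=\sum_s8(s/t)\eta_s=8\epsilon\sum_st/s\le16\epsilon .$$

By Lemma 8, $\|\mu-\mu_t\|\le2\epsilon$ throughout the class. The final cells have $L^1$ diameter at most $20\epsilon$. $\square$

**Proof of Theorem 3:** We construct a random perturbation of $\gamma$ that is far from $\gamma$, but whose draws look like those of $\gamma$. Eldan (2011) used this strategy for convex bodies.

Put $\alpha=10\epsilon\le1$. For an even integer $p$ chosen below, let $G$ be a tensor of order $p$ with independent standard normal entries, and define

$$H(x)=\langle G,(x/|x|)^{\otimes p}\rangle,\qquad f(x)=\exp\{\alpha H(x)-\alpha^2/2\}.$$

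The covariance of $H(x)$ and $H(y)$ is $q(x,y)^p$, where $q$ is the cosine of the angle between $x$ and $y$.

*Step 1: a quadratic bound at most points.* Fix $x\neq0$ and put $e=x/|x|$. For $y\ne0$, write $y/|y|=qe+v$ with $v\perp e$. Then

$$H(y)=\sum_{j=0}^pq^{p-j}h_j(v),$$

where $h_j$ is a Gaussian homogeneous polynomial of degree $j$ on $e^\perp$ with covariance $\binom pj\langle v,v'\rangle^j$. On the unit sphere, the process $h_j/\binom pj^{1/2}$ has canonical distance at most $\min(2,\sqrt j|v-v'|)$. Dudley's entropy bound and Gaussian concentration give

$$\sup_{|v|=1}|h_j(v)|\le C_0\Big\{\binom pj\,d\log(j+2)\Big\}^{1/2} \tag{4}$$

except with probability $(j+2)^{-d}$.

Let $\mathcal E$ be the random set of $x$ such that $\sqrt d/2\le|x|\le2\sqrt d$ and (4) holds for all $j$. Then $E\gamma(\mathcal E^c)\le e^{-c_1d}$ for an absolute $c_1\in(0,1)$, whatever the value of $p$.

Take $x\in\mathcal E$ and put $\zeta=|y-x|/|x|$. Then $|v|\le2\zeta$ and $1-q\le2\zeta^2$. Write $h_1(v)=\langle\xi,v\rangle$, where $\xi\perp e$ and $|\xi|\le C_0\sqrt{pd}$. Since $h_0=H(x)$ and $\langle\xi,y-x\rangle=|y|\langle\xi,v\rangle$,

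$$|q^ph_0-H(x)|\le C_0p\sqrt d\,\zeta^2,$$

$$\Big|q^{p-1}h_1(v)-\frac{\langle\xi,y-x\rangle}{|x|}\Big|\le|\xi||v|\{\min(2,2p\zeta^2)+\zeta\}\le C_0p\sqrt d\,\zeta^2 .$$

The numbers $w_j=\binom pjq^{2(p-j)}|v|^{2j}$ are binomial probabilities, so $\sum j(j-1)w_j\le p^2|v|^4$. By (4) and the Cauchy–Schwarz inequality, the terms with $j\ge2$ total at most

$$C_0\sqrt d\sum_{j\ge2}\sqrt{w_j\log(j+2)}\le C_0\sqrt d\,p|v|^2\Big(\sum_{j\ge2}\frac{\log(j+2)}{j(j-1)}\Big)^{1/2}\le C_0p\sqrt d\,\zeta^2 .$$

Define $L_x(y)=\log f(x)+\alpha\langle\xi,y-x\rangle/|x|$. We have shown that $|\log f(y)-L_x(y)|\le C_1\alpha pd^{-1/2}|y-x|^2$ for an absolute $C_1\ge1$.

Fix $\lambda\in(0,1/100]$ so small that

$$\frac{1+\lambda}{1-\lambda}\le\kappa,\qquad e^{26\lambda}(1-52\lambda)^{-1/2}\le e^{c_1/2}.$$

Let $p$ be the largest even integer not exceeding $\lambda\sqrt d/(2C_1\alpha)$. Then $c\sqrt d/\epsilon\le p\le d^{1/2+b}$, and

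$$|\log f(y)-L_x(y)|\le\tfrac\lambda2|y-x|^2\qquad(x\in\mathcal E,\ y\ne0). \tag{5}$$

*Step 2: extension to a member of the class.* We use the convex envelope formula of Azagra, Le Gruyer, and Mudarra (2018). If $\mathcal E$ is empty, set $W=0$. Otherwise let

$$U(y)=\inf_{x\in\mathcal E}\{L_x(y)+\tfrac\lambda2|y-x|^2\}+\tfrac\lambda2|y|^2,$$

let $\breve U$ be its convex envelope, and set $W=\breve U-\frac\lambda2|y|^2$.

By (5), for each $x\in\mathcal E$ the affine function $L_x(y)-\frac\lambda2|y-x|^2+\frac\lambda2|y|^2$ lies below $U$ and touches it at $x$. Hence $|W(y)-L_x(y)|\le\frac\lambda2|y-x|^2$, and $W=\log f$ on $\mathcal E$.

Also, $U(y+z)+U(y-z)-2U(y)\le2\lambda|z|^2$. The envelope inherits this inequality, as one sees by shifting all points of a convex combination by $\pm z$. Thus both $\frac\lambda2|y|^2\pm W$ are convex, and $\nabla W$ is $\lambda$-Lipschitz.

For $x\in\mathcal E$ we have $|L_x(x)|\le C_0\sqrt d$ and $|\nabla L_x|\le C_0\sqrt p=o(\sqrt d)$. It follows that $|W(y)|\le13\lambda(d+|y|^2)$ for large $d$. By the choice of $\lambda$ and Jensen's inequality,

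$$\int e^{2W}d\gamma\le e^{c_1d/2},\qquad\int e^Wd\gamma\ge e^{-26\lambda d}. \tag{6}$$

Let $\mu^G$ be the probability density proportional to $e^W\gamma$. It is strongly log-concave. After dilation by $\sqrt{1+\lambda}$, both $\mu^G$ and $\gamma$ satisfy S and LS, and (6) bounds their means by $e^d$. Let $\pi$ be the dilated $\gamma$. Dilation preserves $L^1$ distances, so we continue in the original scale.

*Step 3: $\mu^G$ is far from $\gamma$.* Put $\tau=(p/d)^{p/2}$. It is enough to treat $n=\lfloor\tau^{-1/5}\rfloor$, since

$$c\epsilon^{-1}\sqrt d\log d\le\log n=o(d).$$

For independent standard normal $x,y$, we have $Eq(x,y)^p\le\tau$. A function $\psi$ of two standard normal variables with correlation $\varrho$ satisfies $\mathrm{Cov}(\psi(Z),\psi(Z'))\le|\varrho|\mathrm{Var}\,\psi(Z)$, by Hermite expansion. Hence

$$m_G=\int fd\gamma\quad\text{and}\quad J_G=\int|f-1|d\gamma$$

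each have variance at most $2\tau$. Their means are $1$ and $\|N(\alpha,1)-N(0,1)\|\ge7\epsilon$. By (6) and the Cauchy–Schwarz inequality, $\beta_G=\int_{\mathcal E^c}(f+e^W)d\gamma$ has mean at most $3e^{-c_1d/4}$.

Let $\Omega$ be the event that $|m_G-1|$, $|J_G-EJ_G|$ and $\beta_G$ are all at most $n^{-2}$. Then $P(\Omega)\to1$ as $d\to\infty$, uniformly in $\epsilon$. On $\Omega$,

$$\|\mu^G-f\gamma\|\le3n^{-2},\qquad\|\mu^G-\gamma\|\ge6\epsilon . \tag{7}$$

*Step 4: the draws are indistinguishable.* Put

$$\Lambda(x_1,\dots,x_n)=E\Big[1_\Omega\prod_if(x_i)\Big],\qquad S=\sum_{i<j}q(x_i,x_j)^p\ge0 .$$

Dropping the indicator gives $\Lambda\le e^{\alpha^2S}\le e^S$. Moreover, $\int\Lambda\,d\gamma^{\otimes n}=E[1_\Omega m_G^n]\to1$. In each term of $\int S\Lambda\,d\gamma^{\otimes n}$, integrate out the other $n-2$ variables and then drop the indicator. This gives

$$\int S\Lambda\,d\gamma^{\otimes n}\le n^2(1+n^{-2})^{n}E[q^pe^{q^p}]\le C_0n^2\tau .$$

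Splitting at $S=1/n$,

$$\int(\Lambda-1)_+d\gamma^{\otimes n}\le e^{1/n}-1+C_0n^3\tau\to0 .$$

Hence $\int|\Lambda-1|d\gamma^{\otimes n}\to0$. By (7), $\|(\mu^G)^{\otimes n}-(f\gamma)^{\otimes n}\|\le C_0/n$ on $\Omega$. Therefore the mixture $E[(\mu^G)^{\otimes n}\mid\Omega]$ is at distance $o(1)$ from $\gamma^{\otimes n}$.

If $\{\hat I\ge3\epsilon\}$ has probability at least $2/5$ under $\gamma$, the risk at $\gamma$ exceeds $\epsilon$. Otherwise its complement has probability at least $1/2$ under some $\mu^G$ with $G\in\Omega$. By (7), the risk at that density exceeds $\epsilon$. $\square$

**Proofs of Theorems 4 and 5:** We begin with Theorem 5. The mixtures $f_1,\dots,f_M$ form an $\epsilon/6$-net of all mixtures of $k$ members of $\mathcal P_\kappa$. By Theorem 2, with $b$ slightly increased,

$$\log M\le k\exp\{C\epsilon^{-1}\sqrt d\log d\}.$$

Let $\Delta_n$ be the largest difference, over the sets $A_{ij}$, between the observed frequency and $\bar\mu_n(A_{ij})$. The Azuma–Hoeffding inequality gives $E\Delta_n\le\sqrt{\log(2M^2)/(2n)}$.

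The criterion (1) at $f_l$ is at most $\frac12\|f_l-\bar\mu_n\|+\Delta_n$, and at $\hat\mu_n$ it is no larger. Since $\|f_i-f_j\|=2\int_{A_{ij}}(f_i-f_j)$, we obtain

$$\|\hat\mu_n-\bar\mu_n\|\le3\min_l\|f_l-\bar\mu_n\|+4\Delta_n .$$

Distance to $\mathcal H$ is a convex function, so LM bounds the mean of the minimum by $\delta+\epsilon/6$. The assumption on $n$ makes $4E\Delta_n\le\epsilon/2$. Finally, $|\hat I_n-I_n|\le\|\hat\mu_n-\bar\mu_n\|$ by the triangle inequality. This proves Theorem 5.

For the upper bound in Theorem 4, take $k=1$, $\delta=0$ and $\epsilon=C\sqrt d\log d/\log n$, which is at least $d^{-b}$. If $\epsilon>1$, use the trivial bound 2. For the lower bound, apply Theorem 3 to $\hat I=\|\hat\mu-\pi\|$ with $\epsilon=\min\{1/10,\,c\sqrt d\log d/\log n\}$. $\square$

**Proof of Proposition 6:** Let $B$ be the set $\{|y|^2\le1.05d\}$ with the balls of radius $\sqrt d/2$ about the $Y_i$ removed. Anderson's inequality and chi-square tail bounds give $\gamma(B)\ge1-(n+1)e^{-c_0d}$.

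Each $Y_i$ has $|Y_i|^2\ge0.95d$, except with probability $e^{-c_0d}$. In that case, for $|z|\ge\sqrt d/2$,

$$|Y_i+z|^2\ge1.2d\,(1-|q(Y_i,z)|).$$

Thus $Y_i+z\in B$ forces $|q(Y_i,z)|\ge1/8$, which has probability at most $2e^{-c_0d}$ under every radial density. Hence $E\tilde\mu(B)\le3e^{-c_0d}$. Now use $\|\tilde\mu-\gamma\|\ge2\{\gamma(B)-\tilde\mu(B)\}$. $\square$

**Proof of Proposition 7:** Let $R=B\sqrt d$ for a large absolute constant $B$. The ball of radius $4R$ contains $M=2^d$ points $a_j$ at mutual distance at least $2R$. Pair them, and let $J$ contain one index from each pair, chosen by independent fair coins. Consider the density proportional to $e^{-V_J}$, where

$$V_J(x)=\tfrac12(|x|-5R)_+^2-\frac{R^2}{12}\sum_{j\in J}\Big(1-\frac{|x-a_j|^2}{R^2}\Big)_+^3 .$$

The terms have 1-Lipschitz gradients and non-overlapping supports, so Assumption S holds. Each well contributes at least $e^{B^2d/30}$ to $\int e^{-V_J}$, and the rest of space contributes at most $(C_0B)^d$. For large $B$, the wells therefore share equally a mass of at least $1-e^{-d}$, and the second moment is $O(d)$.

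Since $ne^{-d}\to0$, we may condition the density on the wells, at a cost of $o(1)$ in the risk. At least $M/4$ pairs then receive no draw. For each of them the coin is still fair given the data, so any estimator has expected $L^1$ error at least $2/M$ on the two balls of that pair. The total risk is at least $1/2-o(1)$. $\square$
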